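# A short proof of the self-expressiveness guarantee for Low-Rank Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

Wang, Xu and Leng [11, Theorem 1] proved that, under either of two geometric conditions, Low-Rank Sparse Subspace Clustering (LRSSC) represents every data point using only points from its own subspace. This note proves their theorem, with both conditions and the same constants, by comparing objective values. The argument needs no subgradients, tangent spaces or polar bodies. Section A fixes the definitions and states the results. Section B contains the whole proof of the deterministic theorem, and Section C derives the usual consequence for random data. Section D compares the argument with the original one and credits its ingredients. A table of symbols follows the references.

## A Problem setup and main results

### A.1 LRSSC and the self-expressiveness property

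Let $X=[X^{(1)},\dots,X^{(L)}]\in\mathbb R^{n\times N}$ with $L\ge2$, where the $N_\ell$ columns of $X^{(\ell)}$ lie in a subspace $\mathcal S_\ell$ of dimension $d_\ell\geq 1$. Grouping the columns by subspace is only a notational convenience. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. For $\lambda>0$, LRSSC is the program

$$\min_C\ f(C):=\|C\|_*+\lambda\|C\|_1\quad\text{s.t.}\quad X=XC,\quad \operatorname{diag}(C)=0.\tag{A.1}$$

Split $C$ into blocks $C_{j\ell}\in\mathbb R^{N_j\times N_\ell}$, and let $C_{\rm off}$ be $C$ with its diagonal blocks set to zero. The matrix $C$ has the *Self-Expressiveness Property* (SEP) if $C_{\rm off}=0$.

Let $X^{(\ell)}_{-k}$ be $X^{(\ell)}$ without its $k$th column, and put

$$\sigma_\ell=\min_k\sigma_{d_\ell}\big(X^{(\ell)}_{-k}\big),\qquad r_\ell=\min_k r\big(\operatorname{conv}(\pm X^{(\ell)}_{-k})\big).$$

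Here $\sigma_d(\cdot)$ is the $d$th largest singular value. The inradius $r(\cdot)$ is the radius of the largest ball of $\mathcal S_\ell$ contained in the set. By symmetry and convexity, this ball can be centered at the origin.

We assume throughout that every $X^{(\ell)}_{-k}$ spans $\mathcal S_\ell$. This loses nothing: otherwise $\sigma_\ell=r_\ell=0$, and neither condition of Theorem 1 can hold.

### A.2 Minimax subspace incoherence

Incoherence is defined in [11] through the program

$$\max_{\Lambda,\Lambda_2,\Lambda_3}\ \langle \Lambda,X^{(\ell)}\rangle\quad\text{s.t.}\quad\|\Lambda_2\|_\infty\le\lambda,\quad\big\|[X^{(\ell)}]^T\Lambda-\Lambda_2-\Lambda_3\big\|\le1,\quad\Lambda_3\text{ diagonal}.\tag{A.2}$$

We call the component $\Lambda\in\mathbb R^{n\times N_\ell}$ of a maximizer a *dual solution* for $X^{(\ell)}$. It is *central* if its columns lie in $\mathcal S_\ell$. Dual solutions exist by Lemma B.1.1. Projecting the columns of one onto $\mathcal S_\ell$ changes neither the objective nor the constraints, so central ones exist too.

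**Definition A.2.1** (Minimax subspace incoherence). *A matrix $V=[v_1,\dots,v_{N_\ell}]$ is a normalized dual matrix for $X^{(\ell)}$ if there are a dual solution $[\nu_1,\dots,\nu_{N_\ell}]$ and a central dual solution $[\nu_1^*,\dots,\nu_{N_\ell}^*]$ with $\nu_k=\|\nu_k^*\|\,v_k$ for every $k$. Taking the infimum over all such $V$, set*

$$\mu_\ell=\inf_V\ \max_{j\ne\ell}\big\|[X^{(j)}]^TV\big\|_\infty .$$

**Remark A.2.1.** In [11] the normalization uses a particular central solution, described as the one of least Frobenius norm or as the projection of the dual solution. Allowing every central solution covers both descriptions and can only decrease $\mu_\ell$. The theorem below therefore contains the original statement.

### A.3 The guarantees

**Theorem 1** (Wang, Xu and Leng [11]). *Suppose that each $\ell=1,\dots,L$ satisfies at least one of the conditions*

$$\mu_\ell\big(1+\lambda\sqrt{N_\ell}\big)<\lambda\sigma_\ell,\qquad\qquad\mu_\ell(1+\lambda)<\lambda r_\ell .\tag{A.3}$$

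*Then every minimizer of (A.1) has SEP.*

The randomized guarantee in [11] is a corollary of Theorem 1. We record a version in which the union bound over the subspaces is explicit.

**Theorem 2** (Random data). *There are absolute constants $c_0,c_1>0$ with the following property. Draw $L$ subspaces of dimension $d$ in $\mathbb R^n$ independently and uniformly. From the unit sphere of each, draw $m=N/L\ge c_0d$ points independently and uniformly. If $n>96\,d\log N$ and $\lambda$ is a fixed number with*

$$\lambda\sqrt m\left(\sqrt{\frac{n}{96\,d\log N}}-1\right)>1,\tag{A.4}$$

*then with probability at least $1-2/N-2Le^{-c_1m}$ every minimizer of (A.1) has SEP.*

## B Proof of Theorem 1 (the deterministic result)

Solving LRSSC on each subspace separately gives a feasible block diagonal matrix. We show that every feasible $C$ with $C_{\rm off}\neq0$ costs strictly more.

### B.1 Duality for one subspace

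Define

$$p_\ell=\min\big\{f(Z):\ X^{(\ell)}Z=X^{(\ell)},\ \operatorname{diag}(Z)=0\big\},\qquad p=\sum_\ell p_\ell.\tag{B.1}$$

The program is feasible because each column of $X^{(\ell)}$ lies in the span of the others. Its minimum is attained because $f$ is a norm. Placing the $L$ minimizers along the diagonal gives a feasible point of (A.1) of cost $p$. Hence (A.1) has minimizers, and they satisfy

$$f(C)\le p.\tag{B.2}$$

The first lemma is ordinary convex duality between (B.1) and (A.2). We derive it from the minimax theorem [8, Corollary 37.3.2]: for nonempty closed convex sets $\mathcal F,\mathcal K$ in a Euclidean space, with $\mathcal K$ compact,

$$\inf_{Z\in\mathcal F}\max_{G\in\mathcal K}\langle G,Z\rangle=\max_{G\in\mathcal K}\inf_{Z\in\mathcal F}\langle G,Z\rangle.$$

The maximum on the right is attained by upper semicontinuity.

**Lemma B.1.1** (Duality). *Dual solutions for $X^{(\ell)}$ exist, and every dual solution $\Lambda$ satisfies*

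$$\langle\Lambda,X^{(\ell)}\rangle=p_\ell,\qquad\langle\Lambda,X^{(\ell)}Z\rangle\le f(Z)\quad\text{whenever }\operatorname{diag}(Z)=0.\tag{B.3}$$

*Proof.* Write $A=X^{(\ell)}$ and $\mathcal K=\{W+\Lambda_2:\|W\|\le1,\ \|\Lambda_2\|_\infty\le\lambda\}$, so that $f(Z)=\max_{G\in\mathcal K}\langle G,Z\rangle$. The constraints of (A.2) say that $A^T\Lambda-\Lambda_3\in\mathcal K$ for some diagonal $\Lambda_3$. Pairing this matrix with a zero-diagonal $Z$ gives the inequality.

Let $\mathcal F$ be the affine feasible set of (B.1). By the minimax theorem, $p_\ell=\max_{G\in\mathcal K}\inf_{Z\in\mathcal F}\langle G,Z\rangle$. The infimum is finite exactly when $\langle G,\cdot\rangle$ is a combination of the linear forms defining $\mathcal F$, that is, when $G=A^T\Lambda-\Lambda_3$ with $\Lambda_3$ diagonal. It then equals $\langle\Lambda,A\rangle$. So the maximization is exactly (A.2). $\square$

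### B.2 The cost of off-diagonal blocks

**Lemma B.2.1** (Cost comparison). *Choose a dual solution $\Lambda^{(\ell)}$ for each $\ell$, and let $\theta=\max_{j\ne\ell}\|[X^{(j)}]^T\Lambda^{(\ell)}\|_\infty$, the maximum being over all pairs. Every feasible point $C$ of (A.1) satisfies*

$$f(C)\ \ge\ p+(\lambda-\theta)\,\|C_{\rm off}\|_1.\tag{B.4}$$

*Proof.* By the polar decomposition, there are orthogonal matrices $Q_\ell$ with $\langle Q_\ell,C_{\ell\ell}\rangle=\|C_{\ell\ell}\|_*$. The block diagonal matrix $Q$ that they form is orthogonal, so $\|C\|_*\ge\langle Q,C\rangle=\sum_\ell\|C_{\ell\ell}\|_*$. This is the classical pinching inequality [2]. Adding $\lambda\|C\|_1$ gives

$$f(C)\ \ge\ \sum_\ell f(C_{\ell\ell})+\lambda\|C_{\rm off}\|_1 .$$

Feasibility says that $X^{(\ell)}=\sum_jX^{(j)}C_{j\ell}$. Pair this identity with $\Lambda^{(\ell)}$, sum over $\ell$, and apply (B.3):

$$p=\sum_\ell\big\langle\Lambda^{(\ell)},X^{(\ell)}C_{\ell\ell}\big\rangle+\sum_{\ell}\sum_{j\ne\ell}\big\langle[X^{(j)}]^T\Lambda^{(\ell)},C_{j\ell}\big\rangle\ \le\ \sum_\ell f(C_{\ell\ell})+\theta\|C_{\rm off}\|_1 .$$

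Subtracting the second display from the first gives (B.4). $\square$

### B.3 Separation via singular value and inradius

It remains to arrange that $\theta<\lambda$. Both conditions in (A.3) come from testing (B.3) on a matrix with one nonzero column.

**Lemma B.3.1** (Length of a central dual vector). *Every column of a central dual solution for $X^{(\ell)}$ has length at most*

$$\rho_\ell:=\min\left\{\frac{1+\lambda\sqrt{N_\ell}}{\sigma_\ell},\ \frac{1+\lambda}{r_\ell}\right\}.$$

*Proof.* Let $\nu\in\mathcal S_\ell$ be the $k$th column, and assume $\nu\ne0$. Take any vector $c$ with $X^{(\ell)}c=\nu$ and $c_k=0$. The matrix $Z=c\,\mathbf e_k^T$ has zero diagonal and nuclear norm $\|c\|$, so (B.3) gives

$$\|\nu\|^2\le\|c\|+\lambda\|c\|_1 .$$

We make two choices of $c$.

1. The choice of least Euclidean norm has $\|c\|\le\|\nu\|/\sigma_\ell$, and hence $\|c\|_1\le\sqrt{N_\ell}\,\|\nu\|/\sigma_\ell$.
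2. Since $r_\ell\,\nu/\|\nu\|\in\operatorname{conv}(\pm X^{(\ell)}_{-k})$, there is a choice with $\|c\|\le\|c\|_1\le\|\nu\|/r_\ell$.

Substitute each choice and divide by $\|\nu\|$. $\square$

*Proof of Theorem 1.* The hypothesis says that $\rho_\ell\mu_\ell<\lambda$ for every $\ell$. Choose a normalized dual matrix $V$ for $X^{(\ell)}$ with $\rho_\ell\max_{j\neq\ell}\|[X^{(j)}]^TV\|_\infty<\lambda$, and let $\Lambda^{(\ell)}=[\nu_1,\dots,\nu_{N_\ell}]$ be the dual solution it comes from. For every column $x$ of another block, Lemma B.3.1 gives

$$|\langle x,\nu_k\rangle|=\|\nu_k^*\|\,|\langle x,v_k\rangle|\le\rho_\ell\,|\langle x,v_k\rangle|<\lambda .$$

Thus $\theta<\lambda$. By (B.2) and (B.4), every minimizer of (A.1) has $C_{\rm off}=0$. $\square$

**Remark B.3.1** (Approximate minimizers). The proof also shows that the optimal value of (A.1) is $p$. By (B.4), any feasible $C$ whose cost is within $\varepsilon$ of optimal satisfies $\|C_{\rm off}\|_1\le\varepsilon/(\lambda-\theta)$.

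## C Proof of Theorem 2 (the randomized result)

This section follows the plan of [11] and is not claimed as new. We bound $\sigma_\ell$ from below and $\mu_\ell$ from above, and then apply Theorem 1.

### C.1 Lower bound on the singular values

We use the spherical case of [10, Theorem 5.39]. There are absolute constants $a,b>0$ such that, if $B\in\mathbb R^{m\times d}$ has independent rows uniform on the sphere of radius $\sqrt d$, then for every $t\ge0$,

$$\Pr\big(\sigma_d(B)<\sqrt m-a\sqrt d-t\big)\le2e^{-bt^2}.$$

Apply this to $\sqrt d\,[X^{(\ell)}]^T$, written in an orthonormal basis of $\mathcal S_\ell$. Take $t=\sqrt m/4$, $c_0=\max\{16a^2,6\}$ and $c_1=b/16$. Outside an event of probability at most $2Le^{-c_1m}$, every $\ell$ satisfies $\sigma_d(X^{(\ell)})^2\ge m/(4d)$. Deleting a unit column lowers this squared singular value by at most $1$, so

$$\sigma_\ell^2\ge\frac m{4d}-1\ge\frac m{16d}.\tag{C.1}$$

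### C.2 Upper bound on the incoherence

The spanning assumption of Section A.1 holds almost surely. The dual solution of least Frobenius norm is central and depends only on $X^{(\ell)}$. Use it in both roles in Definition A.2.1, taking $v_k=0$ for a zero column. Then $\|v_k\|\le1$.

A column $x$ of another block is uniform on the unit sphere of $\mathbb R^n$ and independent of $v_k$. The spherical cap bound [1, Lemma 2.2] therefore gives $\Pr(|\langle x,v_k\rangle|>s)\le2e^{-ns^2/2}$. Take $s=\sqrt{6\log N/n}$ and sum over the at most $N^2$ pairs. With probability at least $1-2/N$,

$$\mu_\ell\le\sqrt{\frac{6\log N}{n}}\quad\text{for every }\ell.\tag{C.2}$$

Condition (A.4) rearranges to

$$\sqrt{\frac{6\log N}{n}}\,\big(1+\lambda\sqrt m\big)<\lambda\sqrt{\frac m{16d}}.$$

So (C.1) and (C.2) imply the first condition in (A.3) for every $\ell$, and Theorem 2 follows. $\square$

## D Discussion

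### D.1 Comparison to the proof in [11]

We compare with Section A of the supplement to [11]. That work also has a journal version [12], whose proof we have not examined. We are not aware of a proof by other authors.

Three things are taken over from [11]: the single-subspace program (B.1) with its dual, the dual separation condition $\theta<\lambda$, and the plan of verifying that condition by bounding the central dual vectors. Strong duality for one subspace is used in both proofs. The two main steps are done differently.

**From separation to SEP.** The original proof develops projections onto the tangent space of a low-rank matrix and proves a six-condition optimality criterion using the subgradients of both norms. It then introduces two layers of auxiliary programs, and constructs and checks a certificate first for the intermediate layer and then for the full program. This occupies Sections A.1–A.3 there.

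Lemma B.2.1 replaces that construction by two inequalities. Pinching shows that off-diagonal blocks cannot lower the nuclear norm. Each unit of off-diagonal mass therefore costs at least $\lambda$, while by duality it saves at most $\theta$ in the diagonal blocks. The rank, support and signs of a candidate solution never enter.

**From geometry to separation.** Section A.4 there estimates the dual constraint column by column after removing the diagonal multiplier. The inradius condition needs a further argument through polar sets and the inradius–circumradius identity. Lemma B.3.1 obtains both conditions from one rank-one test of (B.3), using only the definitions of $\sigma_\ell$ and $r_\ell$.

### D.2 Relation to other work

The individual tools are known. Pinching was used by Liu et al. [5] to prove block diagonality for Low-Rank Representation, and the idea was abstracted in the enforced block diagonal conditions of Lu et al. [6]. Those arguments treat independent subspaces, where deleting $C_{\rm off}$ preserves feasibility. Here deletion may destroy feasibility, and the dual solutions measure how much that can save. Reading multipliers in this way is the principle behind exact penalty functions [4].

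For Sparse Subspace Clustering, Elhamifar and Vidal [3] compare the costs of representing a vector inside and outside its subspace, and bound the former through singular values. Dual directions and the inradius condition are due to Soltanolkotabi and Candès [9]. Robinson, Vidal and You [7] show that, for the pure $\ell_1$ problem, the existence of a separating dual solution is both necessary and sufficient. These $\ell_1$ programs decouple over the columns, whereas (A.1) does not. The contribution of this note is to observe that pinching and the single inequality in (B.3) are enough to handle the coupling.

## Table of Symbols and Notations

| Symbol | Meaning |
|---|---|
| $X^{(\ell)}$, $X^{(\ell)}_{-k}$ | Data from $\mathcal S_\ell$; the same data without column $k$ |
| $f$ | The objective $\lVert\cdot\rVert_*+\lambda\lVert\cdot\rVert_1$ |
| $C_{j\ell}$, $C_{\rm off}$ | Blocks of $C$; the part of $C$ outside the diagonal blocks |
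| $\sigma_\ell$, $r_\ell$ | Smallest leave-one-out singular value and inradius |
| $\Lambda^{(\ell)}$ | A dual solution for $X^{(\ell)}$ |
| $\nu_k$, $\nu_k^*$, $v_k$ | Columns of a dual solution, a central one, and a normalized dual matrix |
| $\mu_\ell$ | Minimax subspace incoherence |
| $p_\ell$, $p$ | Optimal cost on one subspace; the sum of these costs |
| $\theta$ | Largest absolute inner product of a dual column with a point of another block |
| $\rho_\ell$ | Bound on the length of a central dual column |
| $\mathbf e_k$ | The $k$th standard basis vector |
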